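# Exact Response and Critical Exponents at the Learning Onset of the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck (IB) starts to extract information when its trade-off parameter passes a critical value $\beta_c$. Ngampruetikorn and Schwab described this onset with a formal power series, in which information grows linearly in $\beta-\beta_c$. Their argument needs a nondegeneracy condition and follows a single new cluster. We remove these assumptions. For any source and any finite target, we prove that the linear response is the inverse squared distance from the origin to an explicit convex set. For finite alphabets we also determine what happens when this distance vanishes: information always grows as a pure power $(\beta-\beta_c)^\gamma$, and the exponents that occur are exactly $1$ and the rational numbers in $[0,1/2]$. Each of them occurs for a strictly positive joint distribution. In binary classification the response is finite unless the label is deterministic.

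## 1 Information Bottleneck

A learner with limited resources must decide which features of its input to keep. The IB method [1] poses this as an optimization. An encoder $q(z|x)$ maps a source $X$ to a representation $Z$, with $Z\leftrightarrow X\leftrightarrow Y$ a Markov chain, and is scored by the loss

$$L=I(Z;X)-\beta I(Z;Y). \tag{1}$$

The same trade-off appeared earlier in the work of Witsenhausen and Wyner [2].

Few IB problems have closed-form solutions, so limits that can be solved for general data are valuable. We solve one of them, the limit in which the first information is extracted.

Throughout, $Y$ is finite with $p(y)>0$, $X$ takes values in a standard Borel space, and $I(X;Y)>0$. If $X$ is finite we assume $p(x)>0$. The alphabet of $Z$ is unrestricted and information is in nats. We write $c,C$ for positive constants and $\asymp$ for equality up to constant factors.

## 2 Learning Onset

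The minimum of Eq (1) is zero up to a critical value $\beta_c\ge1$ and negative beyond it. Put $\varepsilon=\beta-\beta_c>0$. Ngampruetikorn and Schwab [3] expanded the optimal encoder in powers of $\varepsilon$ and obtained

$$I(Z;Y)\simeq \varepsilon\,\frac{D_{\rm KL}(r_Y\|p_Y)^2}{\kappa},\qquad \kappa=\chi^2(r\|p_X)-\beta_c\,\chi^2(r_Y\|p_Y). \tag{2}$$

Here $r\neq p_X$ is an input distribution attaining equality in the strong data processing inequality, and $r_Y$ is its output distribution. The derivation assumes that the series exists and that $\kappa>0$. It also presupposes a single such $r$, whereas there may be none or many.

Theorem 1 below gives the coefficient in Eq (2) in all cases. Theorem 2 identifies every other way in which learning can begin on finite alphabets.

### 2.1 Strong data processing inequality

We describe a posterior of $X$ by its density $\rho$ with respect to $p_X$. Expectations, norms and inner products refer to the data distribution. Define

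$$D(\rho)=\mathbb E[\rho\ln\rho],\qquad T\rho=\mathbb E[\rho\mid Y],\qquad g(\rho)=D(T\rho),\qquad \phi_\beta=D-\beta g .$$

The adjoint $T^*$ is conditional expectation given $X$. The critical value is the inverse contraction coefficient, $\beta_c^{-1}=\sup_{\rho\ne1}g(\rho)/D(\rho)$ [3,4]. Thus $\phi\equiv\phi_{\beta_c}\ge0$, and $\phi_\beta$ takes negative values for every $\beta>\beta_c$.

Following [2], we identify an encoder with the law $\mu$ of its posterior, which has mean $1$. Conversely, finitely many densities $\rho_z$ with weights $\mu_z$ and mean $1$ define the encoder $q(z|x)=\mu_z\rho_z(x)$. With $I(\mu)=\int g\,d\mu=I(Z;Y)$ and $\Phi(\mu)=\int\phi\,d\mu$, the optimal gain is

$$G(\varepsilon)\equiv-\inf L=\sup_\mu\,[\varepsilon I(\mu)-\Phi(\mu)]. \tag{3}$$

It suffices to study $G$. If $\mu$ is optimal at $\varepsilon$, then $G(\varepsilon')\ge G(\varepsilon)+(\varepsilon'-\varepsilon)I(\mu)$ for all $\varepsilon'$. Also $0\le\Phi(\mu)\le\varepsilon I(\mu)$ and $I(Z;X)=\beta_cI(\mu)+\Phi(\mu)$. Taking $\varepsilon'=(1\pm\delta)\varepsilon$ with $\delta$ small shows that, for any choice of optimal encoders,

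$$G\sim\frac{A\,\varepsilon^{1+\gamma}}{1+\gamma}\quad\Longrightarrow\quad I(Z;Y)\sim A\varepsilon^\gamma,\qquad I(Z;X)\sim\beta_cA\varepsilon^\gamma . \tag{4}$$

## 3 Perturbation Theory

We make no ansatz for the optimal encoder. We first find the posteriors that cost nothing at leading order, then find their best mixture and prove a matching converse.

### 3.1 First-order theory

Call $\rho\ne1$ a *contact* if $\phi(\rho)=0$. At a contact, $g(\rho)=D(\rho)/\beta_c>0$.

For a density $s$ with respect to $p_Y$, put $m_{s,\beta}(x)=\prod_ys(y)^{\beta p(y|x)}$, with $0^0=1$, and write $m_s=m_{s,\beta_c}$. Let $D(\rho\|\rho')=\mathbb E[\rho\ln(\rho/\rho')]$. Direct substitution gives the identity behind the Blahut–Arimoto iteration [1,5],

$$\phi_\beta(\rho)+\beta D(T\rho\|s)=\mathbb E\big[\rho\ln(\rho/m_{s,\beta})\big]. \tag{5}$$

It has two consequences:

$$\phi_\beta(m/\mathbb Em)\le-\ln\mathbb Em\qquad\text{if }0\le m\le m_{s,\beta}\text{ and }\mathbb Em>0, \tag{6}$$

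$$\phi_\beta(\rho)=D(\rho\,\|\,m_{s,\beta}/\mathbb Em_{s,\beta})-\ln\mathbb Em_{s,\beta}\qquad\text{if }s=T\rho. \tag{7}$$

By Eq (6), $\mathbb Em_s\le1$ for every $s$. By Eqs (5) and (7), the contacts are exactly the functions $m_s$ with $s\ne1$ and $\mathbb Em_s=1$. In particular they are uniformly bounded.

**Lemma 1.** *Let $h$ be bounded and $\Lambda_\varepsilon(\rho)=\phi(\rho)-\varepsilon g(\rho)+\varepsilon\mathbb E[h\rho]$. Suppose $\varepsilon_n\downarrow0$ and $\Lambda_{\varepsilon_n}(\rho_n)\le0$. Then there are densities $\rho'_n$ with $\Lambda_{\varepsilon_n}(\rho'_n)\le\Lambda_{\varepsilon_n}(\rho_n)$ that, along a subsequence, converge either uniformly to $1$ or in $L^2$ to a contact.*

*Proof.* Let $s_n=T\rho_n$ and $\rho_n'=m_{s_n,\beta_c+\varepsilon_n}e^{-\varepsilon_nh}/N_n$, where $N_n$ normalizes. Eq (5) gives

$$\Lambda_{\varepsilon_n}(\rho'_n)\le-\ln N_n\le\Lambda_{\varepsilon_n}(\rho_n)\le0 .$$

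Pass to a subsequence with $s_n\to s$. The numerators of $\rho'_n$ converge boundedly to $m_s$. Since $N_n\ge1\ge\mathbb Em_s$, we get $N_n\to\mathbb Em_s=1$. If $s\neq1$, the limit is a contact. If $s=1$, the convergence is uniform. ∎

### 3.2 Second-order theory

Near the prior, write $\rho=1+f$ with $f$ in the space $H$ of mean-zero functions in $L^2(p_X)$. The Hessian of $\phi$ is

$$K=1-\beta_cT^*T\succeq0\quad\text{on }H,\qquad \|f\|_K^2\equiv\langle f,Kf\rangle .$$

We call the elements of $\mathcal N=\ker K$ *soft modes*. The operator $T^*T$ has finite rank and its range consists of bounded functions. Hence $\mathcal N$ is a finite-dimensional space of bounded functions, and $K$ is boundedly invertible on $\mathcal N^\perp$. For $v\in\mathcal N$ define $B(v)\in\mathcal N^\perp$ and $Q(v)\in\mathbb R$ by

$$KB(v)=\tfrac12\big(v^2-\beta_cT^*[(Tv)^2]\big),\qquad Q(v)=\tfrac1{12}\big(\mathbb Ev^4-\beta_c\mathbb E(Tv)^4\big)-\tfrac12\|B(v)\|_K^2 . \tag{8}$$

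As in Landau theory, $B$ describes the bending of the valley of $\phi$, and $Q$ is the quartic cost along it. The next lemma is proved in Appendix A.

**Lemma 2.** *The function $B(v)$ is well defined and bounded, and $Q\ge0$. Write $f=v+B(v)+e$ with $v\in\mathcal N$ and $e\in\mathcal N^\perp$, and put $\Delta=\|v\|^2+\|e\|$. As $\|f\|_\infty\to0$,*

$$\phi(1+f)=\tfrac12\|e\|_K^2+Q(v)+O(\|f\|_\infty\Delta^2),\qquad g(1+f)=\frac{\|v\|^2}{2\beta_c}+O(\|f\|_\infty\Delta). \tag{9}$$

We collect contacts and soft modes in one subset of $H\oplus\mathbb R$:

$$\mathcal S=\Big\{\Big(\frac{K^{1/2}(\rho-1)}{g(\rho)},\,0\Big):\rho\text{ a contact}\Big\}\ \cup\ \Big\{\Big(K^{1/2}B(v),\sqrt{2Q(v)}\Big):v\in\mathcal N,\ \|v\|^2=2\beta_c\Big\}.$$

**Theorem 1 (exact response).** *The set $\mathcal S$ is nonempty and compact. Let $d=\operatorname{dist}(0,\operatorname{conv}\mathcal S)$. Then, for any choice of optimal encoders,*

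$$\lim_{\varepsilon\downarrow0}\frac{2G(\varepsilon)}{\varepsilon^2}=\lim_{\varepsilon\downarrow0}\frac{I(Z;Y)}{\varepsilon}=\lim_{\varepsilon\downarrow0}\frac{I(Z;X)}{\beta_c\,\varepsilon}=\frac1{d^2}\in(0,\infty].$$

*Proof.* **The set $\mathcal S$.** Suppose $\mathcal S$ is empty. Choose $\rho_n$ with $\phi_{\beta_c+1/n}(\rho_n)<0$. By Lemma 1 with $h=0$, we may assume $\rho_n\to1$ uniformly. But $\mathcal N=0$ gives $\phi\ge cg$ near $1$, a contradiction.

The soft part of $\mathcal S$ is compact. Given contacts $m_{s_n}$, pass to a subsequence with $s_n\to s$. If $s\ne1$, they converge in $L^2$ to a contact. If $s=1$, they converge uniformly to $1$, and Eq (9) forces $\|e\|=o(\|v\|^2)$ and $g\sim\|v\|^2/2\beta_c$, together with $Q(v)=o(\|v\|^4)$. The corresponding points of $\mathcal S$ then have a subsequence converging to the point of a soft mode with $Q=0$. So $\mathcal S$ is compact.

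**Achievability.** Let $\mathbf z\in\operatorname{conv}\mathcal S$ give positive weights $\alpha_i$ to contacts $1+f_i$ and $\lambda_j$ to soft modes $v_j$. Write $g_i=g(1+f_i)$. Choose positive probabilities $\pi_j$ and set $u_j=\sqrt{\lambda_j/\pi_j}\,v_j$. If no soft mode is used, take a single $u_1=0$ with $\pi_1=1$. For small $t>0$ put

$$a=\sum_i\frac{\alpha_i}{g_i},\qquad k_t=\sum_j\lambda_jB(v_j)+\frac1{1-at^2}\sum_i\frac{\alpha_if_i}{g_i}.$$

Let $\mu_t$ give weight $t^2\alpha_i/g_i$ to $1+f_i$, and weight $(1-at^2)\pi_j/2$ to each of the two densities

$$1\pm tu_j+t^2\big(B(u_j)-k_t\big).$$

Since $\sum_j\pi_jB(u_j)=\sum_j\lambda_jB(v_j)$, the mean of $\mu_t$ is $1$.

The contacts cost nothing. The remaining cost is analytic and even in $t$, so Eq (9) gives

$$I(\mu_t)=t^2+o(t^2),\qquad \Phi(\mu_t)=t^4\Big(\tfrac12\|k_0\|_K^2+\sum_j\frac{\lambda_j^2Q(v_j)}{\pi_j}\Big)+O(t^6). \tag{10}$$

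The infimum of the bracket over $\pi$ is

$$\tfrac12\|k_0\|_K^2+\Big(\sum_j\lambda_j\sqrt{Q(v_j)}\Big)^2=\tfrac12\|\mathbf z\|^2 .$$

Taking $t^2$ proportional to $\varepsilon$, and optimizing the ratio and then $\mathbf z$, yields $\liminf 2G/\varepsilon^2\ge d^{-2}$. If $d=0$ this finishes the proof, because optimal encoders satisfy $I(Z;X)/\beta_c\ge I(Z;Y)\ge G/\varepsilon$.

**Converse.** Suppose $d>0$, and fix $0<c<c'<d$ and $\delta>0$. Approximate the nearest point of $\overline{\operatorname{conv}}\,\mathcal S$ by a point of $\operatorname{conv}\mathcal S$ and normalize it. This gives a unit vector $(K^{1/2}\xi,\tau)$, with $\xi\in H$ bounded, whose inner product with every point of $\mathcal S$ is at least $c'$. Thus

$$\langle K\xi,\rho-1\rangle\ge c'g(\rho)\quad\text{at every contact}. \tag{11}$$

For $f=v+B(v)+e$, homogeneity in $v$ and the Cauchy–Schwarz inequality give

$$c'\frac{\|v\|^2}{2\beta_c}\le\langle K\xi,B(v)\rangle+\tau\sqrt{2Q(v)}\le\langle K\xi,f\rangle+\sqrt{\|e\|_K^2+2Q(v)} .$$

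By Eq (9), the last square root is $\sqrt{2\phi}+o(\Delta)$, and $\Delta=O(g+\sqrt\phi)$. Hence, when $\|f\|_\infty$ is small enough,

$$c\,g\le\langle K\xi,f\rangle+(1+\delta)\sqrt{2\phi}. \tag{12}$$

Take $h=K\xi/c$, which is bounded and has mean zero. We claim that for all small $\varepsilon$ and all $\rho$,

$$\Lambda_\varepsilon(\rho)\ge-\frac{(1+\delta)^2\varepsilon^2}{2c^2}. \tag{13}$$

Otherwise Lemma 1 gives violating densities that tend either uniformly to $1$ or in $L^2$ to a contact. In the first case, Eq (12) gives $\Lambda_\varepsilon\ge\phi-\varepsilon(1+\delta)\sqrt{2\phi}/c$, which implies Eq (13). In the second, Eq (11) gives $\mathbb E[h\rho]>g(\rho)$ eventually, so $\Lambda_\varepsilon>0$. Both cases are contradictory.

Average Eq (13) over any encoder. The term in $h$ drops out, leaving $2G/\varepsilon^2\le(1+\delta)^2/c^2$. Let $c\uparrow d$ and $\delta\downarrow0$, and apply Eq (4). ∎

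### 3.3 Beyond second order

When $d=0$ the information has no linear expansion. On finite alphabets its growth can still be classified.

**Theorem 2 (all critical exponents).** *Let $X$ and $Y$ be finite.*

1. *There are constants $0<A<\infty$ and $\gamma\ge0$ such that, for any choice of optimal encoders,*
$$\min L\sim-\frac{A\,\varepsilon^{1+\gamma}}{1+\gamma},\qquad I(Z;Y)\sim A\varepsilon^\gamma,\qquad I(Z;X)\sim\beta_cA\varepsilon^\gamma .$$
2. *If $d>0$, then $\gamma=1$ and $A=d^{-2}$. If $d=0$, then $\gamma$ is rational and $\gamma\le1/2$.*
3. *Every number in $\{1\}\cup(\mathbb Q\cap[0,1/2])$ is the exponent of some finite joint distribution with all $p(x,y)>0$.*

*Proof.* Let $\Psi(\sigma)=\sup\{I(\mu):\Phi(\mu)\le\sigma\}$, so that $G(\varepsilon)=\sup_{\sigma\ge0}[\varepsilon\Psi(\sigma)-\sigma]$. Eq (10) shows that $\Psi(\sigma)\ge c\sqrt\sigma$ for small $\sigma$. Appendix B proves that

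$$\Psi(\sigma)\asymp\sigma^\theta\quad(\sigma\downarrow0)\qquad\text{for some }\theta\in\mathbb Q\cap[0,1/2]. \tag{14}$$

Since $\Psi$ is bounded, it follows that $G\asymp\varepsilon^{1+\gamma}$ with $\gamma=\theta/(1-\theta)$.

Encoders with $|\mathcal X|+1$ letters suffice [2]. So $G(\varepsilon)/\varepsilon^{1+\gamma}$ is definable in the real field with exponentiation, which is o-minimal [6]. A bounded function of one variable definable in an o-minimal structure has one-sided limits. Together with Eq (4), this proves part 1.

If $d>0$, part 2 is Theorem 1. If $d=0$, then $0\in\operatorname{conv}\mathcal S$, because the convex hull of a compact set in finite dimensions is compact. For $\mathbf z=0$ we have $\|k_0\|_K=0$ and $Q(v_j)=0$ for all $j$. Eq (10) then gives $\Phi(\mu_t)=O(t^6)$. Therefore $\theta\le1/3$ and $\gamma\le1/2$.

For part 3, the values $1$ and $0$ appear in Sec 4. For every rational $\ell\ge3$, Appendix C constructs a strictly positive distribution with $\theta=1/\ell$, that is, $\gamma=1/(\ell-1)$. ∎

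## 4 Examples

**A single contact.** For a contact $\rho=r/p_X$ we have $\|\rho-1\|_K^2=\kappa$, so $\kappa\ge0$ always. The coefficient in Eq (2) equals $\|\mathbf z\|^{-2}$ for the corresponding point $\mathbf z\in\mathcal S$. It is therefore a lower bound on the true response, and it is exact precisely when $\mathbf z$ is the point of $\operatorname{conv}\mathcal S$ nearest the origin. In particular, Eq (2) holds when there is one contact and no soft mode. If $\kappa=0$, the case left open in [3], the response is infinite.

**Independent copies.** Take $n$ independent copies of a pair that has a contact with $\kappa>0$. The critical value is unchanged, by tensorization [4]. The contacts acting on one copy each give $n$ orthogonal points of $\mathcal S$ with equal norms. The true response is thus at least $n$ times the value of Eq (2) at any of them.

**No contact.** Let $X$ and $Y$ be uniform signs with correlation $\varrho\in(0,1)$. A sign of mean $\xi$ has divergence

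$$\operatorname{kl}(\xi)=\sum_{j\ge1}\frac{\xi^{2j}}{2j(2j-1)}$$

from the uniform sign. Since $\operatorname{kl}(\varrho\xi)<\varrho^2\operatorname{kl}(\xi)$ for $\xi\ne0$, with ratio tending to one as $\xi\to0$, we have $\beta_c=\varrho^{-2}$. There is no contact, so Eq (2) does not apply. Here $\mathcal N=H$ and $B=0$, and Theorem 1 gives

$$I(Z;Y)\sim\frac{3\varrho^4}{2(1-\varrho^2)}\,\varepsilon .$$

**A jump.** For a strictly positive Hamming channel with uniform input on at least three letters, the IB curve begins with a straight segment [7, Theorem 4]. Hence $\Psi(0)>0$ and $\gamma=0$.

## 5 Learning Onset for Binary Variables

The binary classification experiments of [3] use infinite source alphabets, and the response is seen to diverge in the deterministic limit. We show that it is finite for every nondeterministic problem of this kind.

**Proposition 3.**

(a) *Let $X$ be binary. If the channel is an erasure channel, meaning that each $y$ has $p(y|0)p(y|1)=0$ or $p(y|0)=p(y|1)$, then $\gamma=0$. Otherwise $\mathcal S$ is a single nonzero point, and $\gamma=1$.*

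(b) *Let $Y$ be binary and $X$ arbitrary. Then $d>0$ if and only if $Y$ is not a function of $X$.*

*Proof.* (a) Parametrize posteriors by the probability $x$ of the letter $1$. We use the identity

$$k(x)\equiv x(1-x)\phi''(x)=1-\beta_c+\beta_c\sum_y\frac{p(y|0)\,p(y|1)}{x\,p(y|1)+(1-x)\,p(y|0)},$$

which Tang and Chen [8] used to count minimizers in the same way as below. For an erasure channel, $g$ is proportional to $D$. Then $\phi\equiv0$ and $\gamma=0$. For any other channel, $k''>0$.

If $\mathcal N\ne0$, then $\phi''$ vanishes at the prior, and so does $\phi'''$ because $\phi\ge0$. Thus $k$ has a double zero there and is positive elsewhere. So there is no contact, $B=0$, and $Q(v)>0$ for $v\ne0$.

Suppose $\mathcal N=0$. Between any two zeros of $\phi$, the function $k$ is negative somewhere. If $\phi$ had three zeros, convexity would make $k$ negative at the middle one, which is impossible at a minimum. As $\mathcal S$ is nonempty, there is exactly one contact. Its point is nonzero because $K$ is injective.

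(b) If $Y$ is a function of $X$, then $\beta_c=1$, and $Z=Y$ gives $G\ge\varepsilon H(Y)$. So $d=0$.

Otherwise let $w=p(1|X)$. The range of $T^*$ consists of the affine functions of $w$, and contacts, soft modes and $B(v)$ are all functions of $w$. If $w$ takes only two values, apply part (a) to the pair $(w,Y)$.

If not, let $h$ be the monic quadratic in $w$ orthogonal to $1$ and $w$. Its two roots are distinct and lie strictly inside the convex hull of the support of $w$. Subtracting the chord through these roots shows that $\mathbb E[hF(w)]>0$ for every strictly convex $F$.

A contact $m_s$ is either a nonconstant exponential in $w$ or a positive multiple of $\mathbb 1[w=0]$ or $\mathbb 1[w=1]$. Since $h(0),h(1)>0$, we get $\mathbb E[hm_s]>0$ in every case. A nonzero soft mode $v$ is affine in $w$, and Eq (8) shows that $B(v)-v^2/2$ is also affine. So $\langle h,B(v)\rangle>0$.

Finally $h\in\mathcal N^\perp$. The vector $(K^{-1/2}h,0)$ therefore has positive inner product with every point of the compact set $\mathcal S$, and $d>0$. ∎

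## 6 Comparisons to Previous Works

Ref [3] is our starting point. It recognized that a new cluster can enter far from the prior, and that the displacement of the remaining mass fixes the weight of that cluster. The encoder $\mu_t$ extends this mechanism. Stability and bifurcation analyses of the IB equations [9,10,11] supply the other mechanism, the splitting of a cluster along a soft mode. Rose [12] distinguished the two in rate–distortion theory. Theorem 1 combines them and shows that no other encoder does better at second order.

The closest rigorous work known to us is by Zou, Shan, Fan, Gao and Wang [13], on scalar rate–distortion problems with Bregman losses. They obtain the second-order coefficient for uniform sources under beta-divergences, and for a class of symmetric sources near quadratic loss. These cases have one contact or one soft mode. They also prove uniqueness of the optimum at threshold for sources with at least three support points, a qualitative relative of Proposition 3(b). For vector sources they ask which of several simultaneous contacts acquire mass. In the IB problem, the nearest point of $\overline{\operatorname{conv}}\,\mathcal S$ selects an asymptotically optimal mixture, with any number of contacts and soft modes.

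In the language of Theorem 2, these works describe $\gamma=1$, and Benger, Asoodeh and Chen [7] describe $\gamma=0$. To our knowledge, the general power law, the excluded interval $(1/2,1)$ and the existence of the fractional exponents are new.

The proofs use several classical tools: resolution of singularities [14], Puiseux expansions [15], Pólya's theorem [16] and the Curie–Weiss instability. The question of which exponents occur has an older analogue for Łojasiewicz exponents; see, e.g., [17]. General results on eliminating real powers from definable sets appear in [18].

## 7 Discussion & Outlook

The linear response at the learning onset is a nearest-point problem. When that problem degenerates on finite alphabets, the onset is at least as abrupt as a square root, and rationality is the only further restriction on its exponent. For $0<\gamma<1$ the information has no power series in $\varepsilon$, even though the joint distribution can be strictly positive.

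We have not found a formula for the amplitude $A$ when $\gamma<1$. Our examples use large alphabets, and it would be interesting to know which exponents occur at a given size. It also remains open whether a pure power law holds for every continuous source with a finite target.

## Appendix A. Power series expansion of the loss

We prove Lemma 2. Put $M_k(f)=\mathbb Ef^k-\beta_c\mathbb E(Tf)^k$. For $f\in H$ with $\|f\|_\infty\le1/2$,

$$\phi(1+f)=\tfrac12M_2(f)-\tfrac16M_3(f)+\tfrac1{12}M_4(f)+O(\mathbb E|f|^5).$$

Since $\phi\ge0$, we have $K\succeq0$ and $M_3=0$ on $\mathcal N$.

For $v\in\mathcal N$, let $b(v)=v^2-\beta_cT^*[(Tv)^2]$. Its mean is $M_2(v)=0$. Differentiating $M_3=0$ within $\mathcal N$ shows that $b(v)\perp\mathcal N$. Thus $B(v)$ is well defined. It is bounded because $B=b/2+\beta_cT^*TB$.

Write $f=v+w$ with $w=B(v)+e$. All norms on $\mathcal N$ are equivalent, so

$$\|v\|_\infty+\|w\|_\infty=O(\|f\|_\infty),\qquad \|v\|_\infty^2+\|w\|=O(\Delta).$$

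The same bounds hold after applying $T$. We have $M_2(f)=\|w\|_K^2$ exactly. Up to errors $O(\|f\|_\infty\Delta^2)$,

$$M_3(f)=3\langle b(v),w\rangle=6\langle KB(v),w\rangle,\qquad M_4(f)=M_4(v),\qquad \mathbb E|f|^5=0 .$$

Completing the square in $w$ gives the first part of Eq (9). The second follows from $g=\frac12\|Tf\|^2(1+O(\|f\|_\infty))$ and $\|Tv\|^2=\|v\|^2/\beta_c$. Taking $f=tv+t^2B(v)$ with $t\to0$ shows that $Q(v)\ge0$. ∎

## Appendix B. Rationality of the exponent

We prove Eq (14). The difficulty is that the powers $\beta_cp(y|x)$ in $m_s$ may be irrational, and $s$ may approach the boundary of the simplex. We show that the constraint $\mathbb Em_s\le1$ prevents these powers from affecting the exponent.

"Subanalytic" means globally subanalytic, and a function is subanalytic if its graph is. We use three published facts.

- Subanalytic sets are closed under first-order definitions. A subanalytic function on $(0,\sigma_0)$ either vanishes near $0$ or is asymptotic to $c\sigma^\theta$ with $c\ne0$ and $\theta\in\mathbb Q$ [15].
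- A compact subanalytic set is the image of a compact real analytic manifold under an analytic map [14, Theorem 0.1].
- An analytic function that vanishes identically on no component of its manifold becomes locally a monomial times a nonvanishing function after composition with a suitable proper surjective analytic map [14, §4].

**Lemma 4.** *Let $E\subset(0,\infty)^k$ be bounded and subanalytic, and let $\omega(z)=c\prod_i z_i^{\lambda_i}$, with real $\lambda_i$, be bounded on $E$. For every $\delta>0$, the set $\{(z,\omega(z)):z\in E,\ \omega(z)\ge\delta\}$ is subanalytic.*

*Proof.* Write $\overline E$ as the image of a compact analytic manifold under an analytic map $\pi$. Discard the components on which $(z_1\cdots z_k)\circ\pi$ vanishes identically; their images miss $E$. Apply the third fact to this product.

We obtain finitely many compact coordinate cubes whose images cover $E$ and lie in $\overline E$. On each cube, every $z_i\circ\pi$ is a monomial in the coordinates $w$ times a nonvanishing analytic function. Wherever all $z_i\circ\pi$ are positive,

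$$\omega\circ\pi=u(w)\prod_{j:\,\nu_j\ne0}|w_j|^{\nu_j},$$

with $u$ positive and analytic and $\nu_j$ real.

By continuity, $\omega$ is bounded on $\overline E\cap(0,\infty)^k$. Hence no $\nu_j$ is negative. The condition $\omega\circ\pi\ge\delta$ therefore keeps $|w_j|$ bounded away from zero whenever $\nu_j\ne0$. This confines $w$ to finitely many compact boxes, near which the displayed expression is analytic. The required set is obtained by taking the images of these boxes under $(\pi,\omega\circ\pi)$ and intersecting with $E\times[\delta,\infty)$. ∎

**Lemma 5.** *There is a bounded subanalytic set $\mathcal M$ of nonnegative functions on $\mathcal X$ with two properties. Each $m\in\mathcal M$ satisfies $m\le m_s$ for some $s$. For each $s$, some $m\in\mathcal M$ satisfies $m\le m_s$ and $1-\mathbb Em\le2(1-\mathbb Em_s)$.*

*Proof.* Let $n=|\mathcal X|$, and fix a relatively open face $F$ of the simplex of densities $s$. On $F$, each $m_s(x)$ is either identically zero or a real monomial in the nonzero coordinates of $s$.

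For a sequence $\iota$ of distinct source letters, put $R_\iota(s)=1-\sum_{x\in\iota}p(x)m_s(x)$. Define $U_\emptyset=F$ and, for $x\notin\iota$,

$$U_{\iota x}=\{s\in U_\iota:\ R_\iota(s)>0,\ \ p(x)m_s(x)\ge R_\iota(s)/2n\}.$$

We claim that $U_\iota$ is subanalytic and that $m_s(x)$ is subanalytic on it for every $x\in\iota$. Suppose this holds for $\iota$, and let $x\notin\iota$. If $m_s(x)$ vanishes on $F$, then $U_{\iota x}$ is empty. Otherwise the ratio $p(x)m_s(x)/R_\iota(s)$ is a real monomial on the graph of $R_\iota$ over $U_\iota\cap\{R_\iota>0\}$. It is at most $1$, because $\mathbb Em_s\le1$. Lemma 4 with $\delta=1/2n$ proves the claim for $\iota x$.

Let $\mathcal M$ consist of the functions $m_s\mathbb 1_\iota$ with $s\in U_\iota$, over all faces and all $\iota$. Given $s$, take a maximal $\iota$ with $s\in U_\iota$. Either $R_\iota(s)=0$, or the unused letters contribute at most $R_\iota(s)/2$ to $\mathbb Em_s$. In both cases,

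$$1-\mathbb E[m_s\mathbb 1_\iota]=R_\iota(s)\le2(1-\mathbb Em_s).\qquad ∎$$

For probability measures $\nu$ on $\mathcal M$, define

$$\widetilde\Psi(\sigma)=\sup\Big\{\int\|Tm-1\|^2d\nu\ :\ \int(1-\mathbb Em)\,d\nu+\Big\|\int m\,d\nu-1\Big\|^2\le\sigma\Big\}.$$

The constraint is feasible because $1\in\mathcal M$. By Carathéodory's theorem, $n+2$ atoms suffice, so $\widetilde\Psi$ is subanalytic. We claim that, for small $\sigma$,

$$\Psi(\sigma)\le C\widetilde\Psi(C\sigma)+C\sigma,\qquad \widetilde\Psi(\sigma)\le C\Psi(C\sigma)+C\sigma. \tag{15}$$

On finite alphabets $\phi$ is bounded, all norms are equivalent, and $g(\rho)\asymp\|T\rho-1\|^2$. We may restrict to finitely supported measures.

For the first inequality, assign to $\rho$ the function $m\in\mathcal M$ that Lemma 5 provides for $s=T\rho$. Eq (7) and Pinsker's inequality give

$$1-\mathbb Em\le2\phi(\rho),\qquad \|\rho-m\|_1\le\sqrt{2\phi(\rho)}+2\phi(\rho).$$

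Thus an encoder with $\Phi\le\sigma$ is sent to a measure feasible for $\widetilde\Psi(C\sigma)$. Moreover $g(\rho)\le C\|Tm-1\|^2+C\phi(\rho)$, which proves the inequality.

For the second, assign to $m$ the density $\rho=m/\mathbb Em$, or $\rho=1$ if $m=0$. Then $\|\rho-m\|_1=1-\mathbb Em$. Also $\phi(\rho)\le C(1-\mathbb Em)$, by Eq (6) when $\mathbb Em\ge1/2$ and by boundedness otherwise.

A measure feasible for $\widetilde\Psi(\sigma)$ is therefore sent to a measure of cost $O(\sigma)$ whose mean $\bar\rho$ satisfies $\|\bar\rho-1\|=O(\sqrt\sigma)$. Mix it equally with the single density $2-\bar\rho$, whose cost is $O(\sigma)$. The result has mean $1$, cost $O(\sigma)$, and information at least $c\int\|Tm-1\|^2d\nu-C\sigma$. This proves Eq (15).

Since $\Psi\ge c\sqrt\sigma$, Eq (15) gives $\widetilde\Psi\ge c\sqrt\sigma$. As $\widetilde\Psi$ is bounded and subanalytic, $\widetilde\Psi\asymp\sigma^\theta$ for a rational $\theta\in[0,1/2]$. Eq (15) transfers this to $\Psi$. ∎

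## Appendix C. Distributions with a prescribed exponent

Fix a rational $\ell\ge3$. Write $\ell=3+k+b/a$ with integers $k\ge0$, $a\ge2$ and $0\le b<a$. We first build a source whose loss has a very flat valley. The valley bends, so posteriors in it cannot average to the prior. We then add contacts that compensate for the bend at no cost.

### C.1 A polynomial

For $z=(z_0,\dots,z_{a-1})\in\mathbb C^a$ and $0\le i,j<a$, define

$$F_{ij}=\begin{cases}z_iz_j-z_0z_{i+j},&i+j<a,\\ z_iz_j-z_0^2z_{i+j-a},&i+j\ge a,\end{cases}\qquad P(z)=|z|^{2k}\Big(\sum_{i,j}|F_{ij}|^2+|z_0^2z_b|^2\Big).$$

This is a real polynomial on $\mathbb R^{2a}$. We claim that on bounded sets

$$c|z|^{2\ell}\le P(z)\le C|z|^{\ell}. \tag{16}$$

The upper bound holds because $P$ vanishes to order at least $4+2k\ge\ell$.

Next, $P$ vanishes only at $0$. If $P(z)=0$ and $z_0=0$, then $F_{ii}=0$ gives $z=0$. If $z_0\ne0$, the equations $F_{1i}=0$ show that $w_i=z_i/z_0$ satisfy $w_i=w_1^i$ and $w_1^a=z_0$. Then $z_b\ne0$, which is impossible.

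If the lower bound fails, there is thus a sequence with $t=\max_i|z_i|\to0$ along which all $F_{ij}$ and $z_0^2z_b$ are $o(t^{3+b/a})$. Using $F_{ii}$ for the largest coordinate gives $|z_0|\sim t$, so the $w_i$ are bounded. Dividing $F_{1i}$ by $z_0^2$ and iterating gives

$$w_i=w_1^i+o(t),\qquad z_0=w_1^a+o(t).$$

Hence $|w_1|\sim t^{1/a}$ and $|z_0^2z_b|\sim t^{3+b/a}$, a contradiction. This proves Eq (16).

All $F_{ij}$ vanish on the curve $(\zeta^a,\dots,\zeta^{2a-1})$. Let $u_j(t)$ be its point at $\zeta=t^{1/a}e^{\mathrm i\pi j/a}$, for $j=1,\dots,2a$. With $v=(1,0,\dots,0)$,

$$\sum_ju_j(t)=0,\qquad u_j(t)=(-1)^jtv+o(t),\qquad P(u_j(t))=O(t^{2\ell}). \tag{17}$$

### C.2 A source with a flat valley

Let $n=2a+1$. Identify $\mathbb C^a$ real-linearly with $U=\{u\in\mathbb R^n:\sum_yu_y=0\}$, in such a way that $v$ has pairwise distinct entries. On the simplex $\Sigma=\{u\in U:u_y\ge-1\text{ for all }y\}$, the product $\Pi(u)=\prod_y(1+u_y)$ satisfies $0\le\Pi\le1$ and $1-\Pi\asymp|u|^2$.

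Fix an integer $J\ge\ell$, and take $\delta>0$ so small that $R=\sum_{j=0}^{J-1}(1-\Pi)^j-\delta P$ is positive on $\Sigma$. Set $\Omega=\Pi R$. By Eq (16),

$$1-\Omega=(1-\Pi)^J+\delta\,\Pi P\asymp P\quad\text{on }\Sigma. \tag{18}$$

Pólya's theorem [16] states that a homogeneous polynomial positive on the standard simplex has all coefficients positive after multiplication by any sufficiently high power of the sum of its variables. Apply it to $R$, homogenized in the variables $1+u_y$. For some $M\ge n+2$ we obtain

$$\Omega(u)=\sum_{\alpha\in\mathcal A}p_\alpha\prod_y(1+u_y)^{\alpha_y},\qquad \mathcal A=\Big\{\alpha\in\mathbb Z^n:\alpha_y\ge1,\ \sum_y\alpha_y=M\Big\},$$

with all $p_\alpha>0$ and $\sum_\alpha p_\alpha=\Omega(0)=1$.

Define $(X_0,Y_0)$ by $\Pr(X_0=\alpha)=p_\alpha$ and $p(y|\alpha)=\alpha_y/M$. The derivative of $\Omega$ at $0$ vanishes on $U$, so $Y_0$ is uniform. Let $\phi_0$ denote $\phi_\beta$ for this pair at $\beta=M$. Then $\Omega(u)=\mathbb Em_{1+u,M}$, and we put $\rho_u=m_{1+u,M}/\Omega(u)$. Eqs (6), (7), (16) and (18), with Pinsker's inequality, give

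$$\phi_0(\rho_u)\le CP(u)\quad\text{for small }u, \tag{19}$$

$$\phi_0(\rho)\ge c\big(\|\rho-\rho_u\|^2+|u|^{2\ell}\big)\quad\text{for }u=T\rho-1. \tag{20}$$

In Eq (20) we have $1+u_y\ge n/M$, so $u$ ranges over a compact set on which $\rho_u$ is smooth.

Let $\mathcal L$ be the space of linear functions of $\alpha\in\mathcal A$. It contains the constants. Writing $\equiv$ for equality modulo $\mathcal L$, we have

$$\rho_u(\alpha)=1+\alpha\cdot u+O(|u|^2),\qquad \rho_u\equiv\tfrac12(\alpha\cdot u)^2+O(|u|^3). \tag{21}$$

The $n$ corners of $\mathcal A$ form a basis of $\mathbb R^n$. Let $\mathcal B$ be the set of all other letters. The point-mass densities $\delta_\alpha=\mathbb 1_\alpha/p_\alpha$, for $\alpha\in\mathcal B$, form a basis of $\mathbb R^{\mathcal A}/\mathcal L$. The coordinates of a function $F$ are $p_\alpha(F-\bar F)(\alpha)$, where $\bar F\in\mathcal L$ agrees with $F$ at the corners.

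The function $\alpha\cdot v$ takes distinct values at the corners. By strict convexity, all coordinates of $F_*=\frac12(\alpha\cdot v)^2$ are therefore negative.

Let $\lambda(F)$ be the sum of the coordinates of $F$. For $\alpha\in\mathcal B$, define the cap $\mathcal C_\alpha$ as the set of densities with $p_\alpha\rho(\alpha)\ge x_*$. Choose $x_*<1$ larger than $1/2$ and every $p_\alpha$, and so close to $1$ that:

- **(C1)** $\lambda\ge1/2$ on every cap;
- **(C2)** any choice of one density from each cap is a basis of $\mathbb R^{\mathcal A}/\mathcal L$ in which all coordinates of $F_*$ are negative.

The caps are disjoint, and $\phi_0>0$ on them by Eq (20).

### C.3 Adding contacts

Let $X=(X_0,S_1,\dots,S_N)$, where the $S_i$ are independent uniform signs, independent of $X_0$. Put $\beta_*=M+2N|\mathcal B|$. The target $Y$ records the name and the outcome of one randomly chosen measurement:

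- with probability $M/\beta_*$, the outcome is $Y_0$;
- for each $(\alpha,i)\in\mathcal B\times\{1,\dots,N\}$, with probability $2/\beta_*$, the outcome is a sign with conditional mean $\tau_\alpha\mathbb 1[X_0=\alpha]S_i$.

We choose $N$ and $\tau_\alpha\in(0,1)$ below. All joint probabilities are positive.

For a posterior $\rho$ of $X$, let $\bar\rho$ be the marginal density of $X_0$, and put $x_\alpha=p_\alpha\bar\rho(\alpha)$. Given $X_0=\alpha$, let $\xi_{\alpha i}$ be the posterior mean of $S_i$, and let $D_\alpha$ be the divergence of the posterior law of the signs from uniform. The chain rule gives

$$\phi_{\beta_*}(\rho)=\phi_0(\bar\rho)+\sum_{\alpha\in\mathcal A}x_\alpha D_\alpha-2\sum_{\alpha\in\mathcal B}\sum_i\operatorname{kl}(\tau_\alpha x_\alpha\xi_{\alpha i}). \tag{22}$$

Here $D_\alpha\ge\sum_i\operatorname{kl}(\xi_{\alpha i})$, with equality for independent signs.

Define the continuous function

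$$\psi_\tau(x)=\min_{|\xi|\le1}\,[x\operatorname{kl}(\xi)-2\operatorname{kl}(\tau x\xi)],$$

and put $\tau_*=(2x_*)^{-1/2}<1$. The series for $\operatorname{kl}$ gives

$$2\operatorname{kl}(\tau x\xi)\le(\tau/\tau_*)^2\,x\operatorname{kl}(\xi)\qquad\text{for }x\le x_*,\ \tau\le\tau_*. \tag{23}$$

So $\psi_\tau(x)=0$ in this range. Taking $\xi$ small shows that $\psi_{\tau_*}(1)<0$. Fix $N$ with $N\psi_{\tau_*}(1)<-\max\phi_0$.

For each $\alpha\in\mathcal B$, the continuous function

$$\tau\mapsto\min_{\bar\rho\in\mathcal C_\alpha}\big[\phi_0(\bar\rho)+N\psi_\tau(x_\alpha)\big]$$

is positive at $0$ and negative at $\tau_*$. Let $\tau_\alpha\in(0,\tau_*)$ be a zero. Let $\rho^\alpha\in\mathcal C_\alpha$ be a corresponding minimizer, and let $\xi^\alpha$ attain the minimum in $\psi_{\tau_\alpha}$ there.

At most one $x_\alpha$ can exceed $x_*$. Eq (22) therefore gives

$$\phi_{\beta_*}(\rho)\ge\phi_0(\bar\rho)+N\sum_{\alpha\in\mathcal B}\psi_{\tau_\alpha}(x_\alpha)\ge0 .$$

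Equality holds at the following posteriors. Take marginal $\rho^\alpha$. Given $X_0=\alpha$, let the signs be independent with means $\pm\xi^\alpha$, in any of the $2^N$ patterns. Given any other letter, let them be uniform and independent.

Hence $\beta_c=\beta_*$, and these posteriors are contacts. Their average over the $2^N$ patterns is $\rho^\alpha$ with uniform independent signs.

### C.4 The exponent

**Upper bound.** Suppose $\bar\rho$ lies in no cap. Since every $\tau_\alpha<\tau_*$, Eqs (22) and (23) give

$$\phi(\rho)\ge\phi_0(\bar\rho)+c\sum_\alpha x_\alpha D_\alpha .$$

Let $u$ be associated with $\bar\rho$ as in Eq (20). Eqs (20) and (21) then yield

$$g(\rho)\le D(\bar\rho)+\sum_\alpha x_\alpha D_\alpha\le C\big(\|\bar\rho-\rho_u\|^2+|u|^2+\phi\big)\le C\phi^{1/\ell},$$

$$|\lambda(\bar\rho)|\le C\big(\|\bar\rho-\rho_u\|+|u|^2\big)\le C\phi^{1/\ell}.$$

If $\bar\rho$ lies in a cap, (C1) gives $g(\rho)\le C_1\lambda(\bar\rho)$ with $C_1=2\max g$. So for every posterior,

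$$g(\rho)\le C_1\lambda(\bar\rho)+C\phi(\rho)^{1/\ell}.$$

Average over an encoder. Since $\lambda(1)=0$, Jensen's inequality gives $\Psi(\sigma)\le C\sigma^{1/\ell}$.

**Lower bound.** Let $\rho_t^*=\frac1{2a}\sum_j\rho_{u_j(t)}$. By Eqs (17) and (21),

$$\rho^*_t=1+O(t^2),\qquad \rho_t^*\equiv t^2F_*+o(t^2).$$

Consider the smooth map

$$(u,w)\mapsto(\rho_u-1)+\sum_{\alpha\in\mathcal B}w_\alpha(\rho^\alpha-1),$$

defined near the origin of $U\times\mathbb R^{\mathcal B}$, with values in the mean-zero functions on $\mathcal A$. Both spaces have dimension $|\mathcal A|-1$. The derivative at the origin is injective: reducing modulo $\mathcal L$ forces $w=0$ by (C2), and then $\alpha\cdot u=0$ on $\mathcal A$ forces $u=0$.

By the inverse function theorem, the map takes the value $1-\rho_t^*$ at some $(u,w)=O(t^2)$. Reducing modulo $\mathcal L$ gives

$$\sum_\alpha w_\alpha\rho^\alpha\equiv-t^2F_*+o(t^2).$$

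By (C2), every $w_\alpha$ is positive and of order $t^2$.

Mix the densities $\rho_{u_j(t)}$, $\rho_u$ and $\rho^\alpha$ with weights proportional to $1/(2a)$, $1$ and $w_\alpha$, respectively. Attach uniform independent signs to the first two kinds, and split each $\rho^\alpha$ equally among its $2^N$ contacts. This mixture has mean $1$, so it is an encoder.

Its contacts contribute $I\ge ct^2$ at no cost. By Eqs (16), (17) and (19), the other posteriors cost

$$\Phi\le C\big(t^{2\ell}+|u|^\ell\big)=O(t^{2\ell}).$$

Hence $\Psi(\sigma)\ge c\sigma^{1/\ell}$. Together with the upper bound, this gives $\theta=1/\ell$ and completes the proof of Theorem 2. ∎
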